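\documentclass[journal,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{define}{Definition}
\newtheorem{note}{Note}

\newcommand{\code}{\mathcal C}
\newcommand{\dual}{\code^\perp}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\vh}{\boldsymbol h}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{A Short Greedy Proof of an Upper Bound on the Stopping Redundancy Hierarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $\ell$-th stopping redundancy of a binary linear $[n,k]$ code is the least number of rows in a parity-check matrix with which iterative decoding corrects every correctable pattern of at most $\ell$ erasures. Yakimenka, Skachek, Bocharova and Kudryashov bounded it from above, for $1\le\ell\le n-k$, by a two-stage random construction. In this work, the same bound is proved for the same range of parameters by a short deterministic argument. One greedy rule replaces both random stages, and its analysis consists of a single inequality between a minimum and a mean.
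\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{terative} decoding on the binary erasure channel recovers one symbol at a time, using a parity check that involves exactly one erased position. It gets stuck when the remaining erasures form a \emph{stopping set}~\cite{di}. Redundant checks destroy stopping sets, and one would like to know how many checks are needed.

In~\cite{sv}, this question was posed for stopping sets smaller than the minimum distance $d$, and the answer was named the \emph{stopping redundancy}. Probabilistic upper bounds were found in~\cite{hs} and sharpened in~\cite{hsv,ys}. In~\cite{hehn}, the size threshold was allowed to vary below $d$, which gives the \emph{stopping redundancy hierarchy}. Collections of checks that handle all correctable erasure patterns up to a given size were studied in~\cite{ht}.

In~\cite{ysbk}, Yakimenka, Skachek, Bocharova and Kudryashov extended the hierarchy to all sizes $\ell\le n-k$. At its last level, iterative decoding is as good as maximum-likelihood (ML) decoding. Their main theorem \cite[Thm.~2]{ysbk} bounds every level in terms of the stopping sets of an arbitrary initial matrix. Its proof, the only one known to us, has two stages, following~\cite{hsv,ys}. A block of $t$ rows is sampled without replacement and analyzed through a ratio of binomial coefficients. A good outcome is then fixed, and a second random process supplies further rows one by one.

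In this work, we show that one process is enough. Each uncovered set receives a weight, and each new row is chosen to leave the least total weight uncovered. The weights become equal to one after $t$ rows. As a result, one inequality produces both the products and the nested roundings that appear in the bound.

The tools are classical. The choice of weights comes from the method of conditional expectations~\cite{es,as}, applied to the first stage of~\cite{ysbk}; with unit weights, our inequality is the step of its second stage. Greedy covering goes back to~\cite{johnson,stein,lovasz}, and hypergraph covering lemmas were applied to stopping redundancy in~\cite{aa}. For covering arrays, \cite{sc} analyzes a greedy bound with rounding and remarks that the random stage of a two-stage construction can be derandomized. Our contribution is to merge the two stages behind the bound of~\cite{ysbk} into one argument. The proof uses none of the cited results, only basic linear algebra.

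Section~\ref{sec:prelim} fixes the terminology. Section~\ref{sec:bound} states and proves the bound and compares the two proofs. Section~\ref{sec:ml} draws the consequence for ML decoding, and Section~\ref{sec:concl} sums up.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}
Throughout, $\code$ is a binary linear $[n,k,d]$ code with coordinate set $[n]=\{1,\dots,n\}$. Its dual $\dual$ has dimension $r\triangleq n-k$, and $\dual_0\triangleq\dual\setminus\{\boldsymbol 0\}$. A \emph{parity-check matrix} of $\code$ is any matrix whose rows span $\dual$. For $1\le i\le r$ and $1\le j<2^r$, put
\[
\pi(r,i,j)\triangleq 1-\frac{i\cdot 2^{r-i}}{2^r-j}.
\]
An empty product equals one.

\subsection{Stopping Sets and Stopping Redundancy}

\begin{define}[\cite{di,sv}]
A vector \emph{covers} a nonempty set $\cS\subseteq[n]$ if its restriction to $\cS$ has Hamming weight one. If no row of a matrix covers $\cS$, then $\cS$ is a \emph{stopping set} of that matrix.
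\end{define}

\begin{define}[\cite{ysbk}]\label{def:coverable}
A nonempty set $\cS\subseteq[n]$ is \emph{coverable} if no nonzero codeword of $\code$ has its support inside $\cS$.
\end{define}

Equivalently, $\cS$ indexes linearly independent columns of a parity-check matrix. These are the nonempty erasure patterns that the ML decoder corrects.\footnote{This is the meaning given in Sections~I and~IV-A of~\cite{ysbk} and used in its proofs. Definition~3 there is worded more broadly. The Appendix shows that the bound would be false under that wording.}

\begin{define}[\cite{ysbk}]
For $1\le\ell\le r$, the \emph{$\ell$-th stopping redundancy} $\rho_\ell(\code)$ is the least number of rows in a parity-check matrix of $\code$ that has no coverable stopping set of size at most $\ell$.
\end{define}

\section{Upper Bound on Stopping Redundancy}\label{sec:bound}

We need one standard count.

\begin{lemma}\label{lem:count}
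A coverable set $\cS$ of size $i$ is covered by exactly $i\cdot2^{r-i}$ words of $\dual_0$.
\end{lemma}
\begin{IEEEproof}
The restriction map $\dual\to\mathbb F_2^{\cS}$ is onto. Otherwise some nonzero vector supported inside $\cS$ would be orthogonal to $\dual$, and so would belong to $\code$. Hence each of the $i$ vectors of weight one has $2^{r-i}$ preimages.
\end{IEEEproof}

\subsection{The Bound for General Codes}

\begin{thm}[{\cite[Thm.~2]{ysbk}}]\label{thm:main}
Let $1\le\ell\le r$. Let the rows of $H^{(\tau)}$ be $\tau$ distinct words of $\dual_0$, and let $u_i$ be the number of coverable stopping sets of size $i$ in $H^{(\tau)}$. For $0\le t<2^r-\tau$ and $1\le j<2^r-\tau-t$, define
\begin{gather*}
\mathcal D_t=\sum_{i=1}^{\ell}u_i\prod_{s=\tau+1}^{\tau+t}\pi(r,i,s),
\qquad P_{t,0}=\lfloor\mathcal D_t\rfloor,\\
P_{t,j}=\big\lfloor\pi(r,\ell,\tau+t+j)\,P_{t,j-1}\big\rfloor,\\
\Delta=r-\max\{\rank H^{(\tau)},\ell\}.
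\end{gather*}
Let $\kappa_t$ be the least $j\ge0$ with $P_{t,j}=0$.\footnote{Such a $j$ exists. Indeed, $\pi(r,i,z_i)=0$ for $z_i=2^r-i\cdot2^{r-i}$. If $\tau+t<z_\ell$, the recursion meets a zero factor. If $\tau+t\ge z_\ell$, then $\mathcal D_t=0$, since $u_i>0$ implies $\tau<z_i$ by Lemma~\ref{lem:count}, and $z_i\le z_\ell$.} Then
\begin{equation}\label{eq:bound}
\rho_\ell(\code)\le\tau+\min_{0\le t<2^r-\tau}\{t+\kappa_t\}+\Delta .
\end{equation}
\end{thm}

\begin{IEEEproof}
Fix $t$ and put $m=\tau+t$. We extend the rows $\vh_1,\dots,\vh_\tau$ of $H^{(\tau)}$ to a list $\vh_1,\vh_2,\dots$ of all the words of $\dual_0$. For $s\ge\tau$, let $\cU_s$ be the family of coverable sets of size at most $\ell$ that none of $\vh_1,\dots,\vh_s$ covers, and let
\[
W_s=\sum_{\cS\in\cU_s}\ \prod_{j=s+1}^{m}\pi(r,|\cS|,j).
\]
Thus $W_\tau=\mathcal D_t$, and $W_s=|\cU_s|$ for $s\ge m$. The rule for every $s>\tau$ is: \emph{among the $2^r-s$ unused words, choose as $\vh_s$ one that minimizes $W_s$.}

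If $\cS\in\cU_{s-1}$, then all the words that cover $\cS$ are still unused. By Lemma~\ref{lem:count}, the fraction of the choices of $\vh_s$ that leave $\cS$ in $\cU_s$ is therefore exactly $\pi(r,|\cS|,s)$. A minimum is at most the mean, so
\begin{equation}\label{eq:key}
W_s\le\sum_{\cS\in\cU_{s-1}}\pi(r,|\cS|,s)\prod_{j=s+1}^{m}\pi(r,|\cS|,j).
\end{equation}
For $s\le m$, the right-hand side is $W_{s-1}$. For $s>m$, it is at most $\pi(r,\ell,s)\,|\cU_{s-1}|$, because $i/2^i$ is non-increasing on the positive integers. Hence
\[
|\cU_m|\le\mathcal D_t,\qquad
|\cU_s|\le\pi(r,\ell,s)\,|\cU_{s-1}|\quad(s>m).
\]
If $\cU_{m+\kappa_t}$ were nonempty, then so would be all the earlier families, and the factors $\pi(r,\ell,s)$, $m<s\le m+\kappa_t$, would be positive. Rounding down at each step would give $|\cU_{m+j}|\le P_{t,j}$ for $j=0,\dots,\kappa_t$, which contradicts $P_{t,\kappa_t}=0$. So the matrix $H$ with rows $\vh_1,\dots,\vh_{m+\kappa_t}$ has no coverable stopping set of size at most $\ell$.

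It remains to complete the rank. Since $\ell\le r$, there is a coverable set of size $\ell$. Each of its nonempty subsets is coverable, hence covered by a row of $H$, and so indexes columns of $H$ with a nonzero sum. Thus $\rank H\ge\ell$. Also $\rank H\ge\rank H^{(\tau)}$, so at most $\Delta$ more dual words turn $H$ into a parity-check matrix.
\end{IEEEproof}

\begin{note}
All nonempty sets of size less than $d$ are coverable. The case $\ell=d-1$ is therefore the bound on the ordinary stopping redundancy in \cite[Thm.~1]{ysbk}, whose proof also takes the initial rows to be nonzero.
\end{note}

\subsection{Comparison With the Two-Stage Proof}
The proof in~\cite{ysbk} analyzes two random experiments and relies on three lemmas, numbered 1, 3 and~6 there. The changes are as follows.
\begin{itemize}
\item Both experiments are replaced by~\eqref{eq:key}. We only ever average over the choice of one row.
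\item Sets of $t$ rows are never counted. The ratio of binomial coefficients disappears, together with the identity that turns it into a product (Lemma~6 there).
\item The block-matrix proof of the orthogonal array property (Lemma~3 there) gives way to the usual duality argument. Of the monotonicity properties of $\pi$ (Lemma~1 there), only that of $i/2^i$ is needed.
\end{itemize}
The completion of the rank plays the same role as in~\cite{hs,ysbk}.

\subsection{Choice of the Rows}
The proof also says which rows to take. Minimizing $W_s$ means choosing an unused word $\vh$ with the largest score
\[
\sum_{\substack{\cS\in\cU_{s-1}\\ \vh\text{ covers }\cS}}\ \prod_{j=s+1}^{\tau+t}\pi(r,|\cS|,j).
\]
The heuristic search in \cite[Sec.~V-B]{ysbk}, which adapts that of~\cite{sv}, has the same form, with $|\cS|$ in place of the product. With the weights above and a minimizing $t$, the search followed by rank completion is guaranteed to meet~\eqref{eq:bound}. Like the heuristic, it runs through the dual code and the uncovered sets, so we make no claim of efficiency for long codes.

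\section{Achieving ML Performance}\label{sec:ml}

The last level of the hierarchy gives the following consequence.

\begin{cor}[{\cite[Cor.~1]{ysbk}}]
The code $\code$ has a parity-check matrix, with no more rows than the right-hand side of~\eqref{eq:bound} for $\ell=r$, with which the iterative decoder corrects the same erasure patterns as the ML decoder.
\end{cor}
\begin{IEEEproof}
Take the matrix given by Theorem~\ref{thm:main}. Every nonempty subset of a coverable erasure pattern is coverable and has size at most $r$. So, as long as erasures remain, some row involves exactly one of them and recovers it. A nonempty pattern that is not coverable is consistent with at least two codewords, and then both decoders fail.
\end{IEEEproof}

\section{Conclusions}\label{sec:concl}
We derived the upper bound of~\cite{ysbk} on the stopping redundancy hierarchy of a binary linear code, for all $1\le\ell\le n-k$, from one greedy rule and one averaging inequality. The bound itself is unchanged, so the values computed from it in~\cite{ysbk} with exact $u_i$ are also guarantees for this rule.

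\appendix
This appendix is not used in the proof. It shows that Definition~\ref{def:coverable} cannot be widened to all the sets that some dual word covers.

Let $\code$ be the $[15,11,3]$ Hamming code and let $\ell=r=4$. Identify the coordinates with the nonzero points of $\mathbb F_2^4$, and the dual words with the linear forms. Given distinct nonzero forms $\vh$ and $\vh'$, let $\{0,a,b,a+b\}$ be their common kernel, and let $x$ be a point at which both equal one. Every form has even weight on $\{a,b,a+b\}$. Hence a form covers $\{a,b,a+b,x\}$ exactly when it vanishes at $a$ and $b$ and equals one at $x$, that is, when it is $\vh$ or $\vh'$. A matrix that covers all these sets can thus omit at most one nonzero form, and it has at least $14$ rows.

Now let the rows of $H^{(4)}$ be a basis of $\dual$, and take $t=8$. For $i=1,2,3,4$, the factor $\pi(4,i,s)$ vanishes at $s=8,8,10,12$, respectively. So $\mathcal D_8=0$ whatever the $u_i$ are. Since $\Delta=0$, the right-hand side of~\eqref{eq:bound} is at most $12$.

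\end{document}
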